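\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\bmu}{\pmb{\mu}}
\newcommand{\bd}{\pmb{d}}
\newcommand{\bx}{\pmb{x}}

\title{A short proof of the strong law for least squares on paired comparison graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh, Iliopoulos and Davidov (2025) showed that, under IID zero mean errors, the least squares estimator for cardinal paired comparisons is strongly consistent if and only if the number of comparisons diverges on every edge of some spanning tree. A short proof of this theorem is given, using only the normal equations and the classical strong law of large numbers. It rests on a deterministic inequality: up to a factor depending on the number of items, the estimation error equals the largest average error across a cut of the comparison graph. Both directions of the theorem follow from this inequality. The argument also yields finite sample bounds and extends to Huber's estimator and to the Bradley--Terry model.

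\medskip
\noindent\textit{Key-Words}: Graph cuts, Least squares ranking, Paired comparisons, Strong consistency.
\end{abstract}

\section{Introduction}

Teams, products and other items are often ranked by comparing them two at a time. Let $\mathcal{V}=\{1,\ldots,K\}$, with $K\ge2$ fixed, be the set of items, and suppose that items $i$ and $j$ have been compared $n_{ij}=n_{ji}$ times. The standard model for real valued, or cardinal, outcomes is
\begin{equation}\label{model}
Y_{ijk}=\mu_i-\mu_j+\epsilon_{ijk},\qquad k=1,\ldots,n_{ij},
\end{equation}
where $\bmu=(\mu_1,\ldots,\mu_K)^\top$ is a vector of merits, normalized to sum to zero. Each comparison is recorded once, with $i<j$, and we put $Y_{jik}=-Y_{ijk}$ and $\epsilon_{jik}=-\epsilon_{ijk}$. The pairs with $n_{ij}>0$ are the edges of the comparison graph $\mathcal{G}$.

The least squares estimator (LSE) of $\bmu$ dates back at least to Mosteller (1951). Its large sample theory for arbitrarily unbalanced designs is due to Singh, Iliopoulos and Davidov (2025), henceforth SID. Their central result on consistency, Theorem 3.2 in the arXiv version whose numbering we follow, is a strong law: if the errors are IID with mean zero, then the LSE converges almost surely to $\bmu$ exactly when $n_{ij}\to\infty$ along a spanning tree. The difficulty is that no variance is assumed and the counts may grow at unrelated rates. With a finite variance one could appeal to the regression theory of Lai et al.\ (1978); see Jin and Chen (1999) for general designs with infinite variance.

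The proof in SID, which is the only one we know of, proceeds through six preliminary lemmas. It writes the Moore--Penrose inverse of the graph Laplacian in terms of minors, derives identities among these minors, applies the all minors matrix tree theorem (Chaiken 1982), and compares the growth rates of the weights of spanning trees. The present paper shows that these steps can be dispensed with. Its contributions are:

\begin{enumerate}
\item A two--sided deterministic inequality, with sharp constants, between the error of the LSE and the average errors across the cuts of $\mathcal{G}$.
\item A proof of the full strong law of SID in which each direction takes one paragraph. No matrix is inverted and no growth rates are compared.
\item As by--products, finite sample bounds for the LSE and a strong law for estimators defined by monotone estimating equations.
\end{enumerate}

Our device is to order the items by their estimation errors and to add up the estimating equations over the top items. This device is not new. Level sets of the estimation error underlie the chaining arguments used for maximum likelihood estimators when $K\to\infty$ (Simons and Yao 1999, Han et al.\ 2020 and, closest to ours, Han et al.\ 2023; see also Yang and Ma 2026). There they are combined with graph expansion and with concentration inequalities for bounded or subgaussian scores. Adding Kirchhoff's equations over one side of a cut is likewise standard for electrical networks (Lyons and Peres 2016). What is added here is the observation that, for least squares with $K$ fixed, this step alone determines the size of the error, so that a first moment suffices and the converse comes with it.

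Section 2 presents the inequality and Section 3 the strong law. Other estimators are treated in Section 4, and Section 5 compares the argument with alternative ones. Proofs appear in the Supplement, whose first two subsections make up the entire proof of the strong law.

\section{Least squares on graphs: cuts and the estimation error}

The LSE $\widehat{\bmu}$ minimizes
\begin{equation}\label{Q}
Q(\bx)=\sum_{i<j}\sum_{k=1}^{n_{ij}}(Y_{ijk}-x_i+x_j)^2
\end{equation}
subject to $\sum_i x_i=0$. The quadratic part of $Q$ is $\sum_{i<j}n_{ij}(x_i-x_j)^2$, which is positive definite on this hyperplane precisely when $\mathcal{G}$ is connected. Thus connectivity is what makes the LSE well defined, and it is assumed throughout. Write
\[
\bd=\widehat{\bmu}-\bmu,\qquad R=\max_i d_i-\min_i d_i .
\]
The range $R$ is the largest error made in estimating a difference $\mu_i-\mu_j$, so it does not depend on how the merits are normalized. Since $\sum_i d_i=0$,
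\begin{equation}\label{range}
\|\widehat{\bmu}-\bmu\|_\infty\le R\le 2\|\widehat{\bmu}-\bmu\|_\infty .
\end{equation}

A \emph{cut} is a nonempty proper subset $A$ of $\mathcal{V}$, and the pair $(i,j)$ \emph{crosses} it if $i\in A$ and $j\notin A$. Define
\[
E_{ij}=\sum_{k=1}^{n_{ij}}\epsilon_{ijk},\qquad
n_A=\sum_{i\in A,\,j\notin A}n_{ij},\qquad
\bar\epsilon_A=\frac{1}{n_A}\sum_{i\in A,\,j\notin A}E_{ij},\qquad
\Delta=\max_A|\bar\epsilon_A| .
\]
Connectivity gives $n_A\ge1$. In words, $\bar\epsilon_A$ is the average error in the comparisons of an item in $A$ with an item outside $A$.

\begin{proposition}\label{prop:cut}
For any values of the errors,
\begin{equation}\label{cut}
\Delta\le R\le (K-1)\Delta .
\end{equation}
\end{proposition}

The reason is that, by the normal equations, $\bar\epsilon_A$ is a weighted average of the differences $d_i-d_j$ over the pairs crossing $A$. The constants in \eqref{cut} are free of the counts $n_{ij}$, which is why unbalanced designs will cause no trouble. Neither constant can be improved.

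\begin{example}
Let $\mathcal{G}$ be the path $1,2,\ldots,K$ with one comparison per edge. The data are fitted exactly, so $d_i-d_{i+1}=\epsilon_{i,i+1,1}$. If all these errors equal $1$, then $\Delta=1$ and $R=K-1$. If the first equals $1$ and the others vanish, then $\Delta=R=1$.
\end{example}

\section{Large sample theory}

Suppose now that comparisons accumulate. That is, the errors are taken from one infinite array $\{\epsilon_{ijk}:i<j,\ k\ge1\}$, each $n_{ij}$ is a nonrandom nondecreasing function of the total number of comparisons $n$, and $n$ is large enough for $\mathcal{G}$ to be connected. We write $\widehat{\bmu}_n$, $R_n$ and $\Delta_n$ when the dependence on $n$ matters. The following are Condition 3.1 and Theorem 3.2 of SID.

\begin{condition}\label{cond:tree}
For some spanning tree $\mathcal{T}$ on $\mathcal{V}$, every edge $(i,j)$ of $\mathcal{T}$ satisfies $n_{ij}\to\infty$ as $n\to\infty$.
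\end{condition}

\begin{theorem}\label{thm:slln}
Let the errors $\epsilon_{ijk}$, $i<j$, $k\ge1$, be IID with mean zero.
\begin{enumerate}
\item If Condition \ref{cond:tree} holds, then $\widehat{\bmu}_n\to\bmu$ almost surely.
\item If Condition \ref{cond:tree} fails and the errors are not almost surely zero, then $\widehat{\bmu}_n$ does not converge to $\bmu$ almost surely, or even in probability.
\end{enumerate}
\end{theorem}

The proviso in Part 2 is implicit in SID. It cannot be dropped, since without errors $\widehat{\bmu}_n=\bmu$ on any connected graph.

Proposition \ref{prop:cut} explains the theorem. The LSE is consistent exactly when each of the finitely many averages $\bar\epsilon_A$ tends to zero, and Condition \ref{cond:tree} says that each of them is based on a diverging number of observations. For instance, SID consider the path with $n_{12}=n_{34}\to\infty$ and $n_{23}=1$. There the cut $\{1,2\}$ gives $R_n\ge|\epsilon_{231}|$ for all $n$.

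The same inequality gives rates. As in SID, let $m=\max_{\mathcal{T}}\min_{(i,j)\in\mathcal{T}}n_{ij}$, the maximum being over spanning trees.

\begin{corollary}\label{cor:rates}
Let the errors be IID with mean zero.
\begin{enumerate}
\item If they have variance $\sigma^2<\infty$, then
\[
\frac{4\sigma^2}{K^2m}\le\mathbb{E}(R^2)\le\frac{2^K(K-1)^2\sigma^2}{m}.
\]
\item Suppose that $\mathbb{E}\exp(t\epsilon_{ijk})\le\exp(\tau^2t^2/2)$ for some $\tau>0$ and all real $t$, and that $\delta=\min_{i\ne j}|\mu_i-\mu_j|>0$. Then the probability that $\widehat{\bmu}$ and $\bmu$ rank the items differently is at most
\[
2^K\exp\Big(-\frac{m\delta^2}{2(K-1)^2\tau^2}\Big).
\]
\end{enumerate}
\end{corollary}

Part 1 recovers the order $1/m$ found in Theorem 3.1 of SID. When $m$ is of order $n$, Part 2 is the exponential bound in their Theorem 3.5. No attempt has been made to optimize the dependence on $K$.

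\begin{remark}\label{rem:counts}
The assumptions on the counts are a convenience. If the counts are not monotone, or even depend on the data, then $\widehat{\bmu}_n\to\bmu$ almost surely on the event $\{m\to\infty\}$. For nonrandom counts, monotone or not, and errors that are not almost surely zero, $m\to\infty$ is also necessary.
\end{remark}

\section{Monotone estimating equations}

In their discussion SID ask for an analogue of the strong law in the Bradley--Terry model, and for a study of robust estimators. The proof of Part 1 of Theorem \ref{thm:slln} applies to both, because linearity can be replaced by monotonicity, as in Huber's (1964) consistency argument for a location parameter.

For each $i<j$ let $g_{ij1},g_{ij2},\ldots$ be IID random nonincreasing functions on $\mathbb{R}$, and put $g_{jik}(t)=-g_{ijk}(-t)$. Consider estimators whose error $\bd$ solves
\begin{equation}\label{ee}
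\sum_{j\ne i}\sum_{k=1}^{n_{ij}}g_{ijk}(d_i-d_j)=0\quad(i\in\mathcal{V}),\qquad \sum_i d_i=0 .
\end{equation}
Least squares corresponds to $g_{ijk}(t)=\epsilon_{ijk}-t$.

\begin{condition}\label{cond:sign}
For all $i\ne j$ and $t>0$, the variable $g_{ij1}(t)$ has a finite negative mean.
\end{condition}

\begin{theorem}\label{thm:monotone}
Under Conditions \ref{cond:tree} and \ref{cond:sign}, almost surely every sequence of solutions of \eqref{ee} tends to $\pmb{0}$ as $n\to\infty$.
\end{theorem}

\begin{example}
Replace the square in \eqref{Q} by Huber's loss, whose derivative is $\psi(x)=\max\{-c,\min\{x,c\}\}$ with $c>0$. On a connected graph a minimizer exists, and its error solves \eqref{ee} with $g_{ijk}(t)=\psi(\epsilon_{ijk}-t)$. If the errors are IID with a symmetric, everywhere positive density, then $\mathbb{E}\psi(\epsilon_{ijk}-t)<\mathbb{E}\psi(\epsilon_{ijk})=0$ for $t>0$. Hence Condition \ref{cond:tree} gives strong consistency even for Cauchy errors.
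\end{example}

\begin{example}
In the Bradley--Terry model the outcomes $Y_{ijk}=1-Y_{jik}$, $i<j$, are independent Bernoulli variables with means $F(\mu_i-\mu_j)$, where $F(x)=1/(1+e^{-x})$. The likelihood equations are \eqref{ee} with $g_{ijk}(t)=Y_{ijk}-F(\mu_i-\mu_j+t)$, and Condition \ref{cond:sign} holds because $F$ is strictly increasing. The maximum likelihood estimator exists and is unique when the directed graph of wins is strongly connected (Ford 1957). Under Condition \ref{cond:tree} this is almost surely so for large $n$, since both outcomes eventually occur on each edge of $\mathcal{T}$. The estimator is therefore strongly consistent.
\end{example}

\section{Discussion}

The strong law on a comparison graph reduces to the ordinary strong law applied across finitely many cuts. We close with two comments.

\begin{enumerate}
\item \textbf{Other routes to the theorem.} The computation in SID can be shortened by importing known formulas for the LSE. One may express it as a weighted average of the solutions on spanning trees (cf.\ Ben-Tal and Teboulle 1990), or read its coefficients as currents in an electrical network (cf.\ Barooah and Hespanha 2009, Lyons and Peres 2016). Either way one must obtain the formula, bound the coefficients uniformly in the counts, show that edges with bounded counts become negligible, and then treat the converse. Proposition \ref{prop:cut} replaces all of this and needs no formula for the estimator.

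\item \textbf{Scope.} The limit laws of SID and their models with covariates are not addressed here. Also, the factor $K-1$ in \eqref{cut} is too large for well connected graphs with $K\to\infty$. In that regime the expansion of the graph should be exploited, as in Han et al.\ (2023), Han et al.\ (2026) and Yang and Ma (2026).
\end{enumerate}

\appendix
\section{Supplement}

The only outside result needed for Theorem \ref{thm:slln} is Kolmogorov's strong law: if $X_1,X_2,\ldots$ are IID with mean zero, then $(X_1+\cdots+X_t)/t\to0$ almost surely.

\subsection*{Proof of Proposition \ref{prop:cut}:}

\begin{proof}
Adding a constant to all coordinates does not change $Q$, so $\widehat{\bmu}$ is an unconstrained minimizer and the gradient of $Q$ vanishes there. By \eqref{model} this reads
\[
\sum_{j\ne i}E_{ij}=\sum_{j\ne i}n_{ij}(d_i-d_j),\qquad i\in\mathcal{V}.
\]
Add these equations over the items $i$ in a cut $A$. On both sides the terms with $j\in A$ cancel in pairs, being antisymmetric in $i$ and $j$. Dividing by $n_A$ leaves the weighted average
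\begin{equation}\label{identity}
\bar\epsilon_A=\sum_{i\in A,\,j\notin A}\frac{n_{ij}}{n_A}\,(d_i-d_j).
\end{equation}
Every difference in \eqref{identity} is at most $R$ in absolute value, so $\Delta\le R$.

Now label the items so that $d_1\ge\cdots\ge d_K$, and take $A=\{1,\ldots,r\}$. Every difference in \eqref{identity} is then at least $d_r-d_{r+1}$, so $d_r-d_{r+1}\le\bar\epsilon_A\le\Delta$. Summing over $r=1,\ldots,K-1$ gives $R\le(K-1)\Delta$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:slln}:}

\begin{proof}
\textit{Part 1.} Fix a cut $A$. Some edge of $\mathcal{T}$ crosses it, so $n_A\to\infty$. For each pair $(i,j)$ crossing $A$ we have $E_{ij}/n_A\to0$ almost surely. Indeed, if $n_{ij}\to\infty$ then $|E_{ij}|/n_A\le|E_{ij}|/n_{ij}\to0$ by the strong law, and otherwise $E_{ij}$ eventually stops changing. Hence $\bar\epsilon_A\to0$ almost surely. There are finitely many cuts, so $\Delta_n\to0$ almost surely, and \eqref{range} and \eqref{cut} give $\widehat{\bmu}_n\to\bmu$ almost surely.

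\textit{Part 2.} Let $A$ consist of item $1$ and all items that can be reached from it through pairs with $n_{ij}\to\infty$. As Condition \ref{cond:tree} fails, $A\ne\mathcal{V}$. The counts crossing $A$ are bounded, so from some $n_0$ on $\bar\epsilon_A$ is one fixed random variable $Z$. Being an average of finitely many independent nonconstant variables, $Z$ is nonconstant, and so $\mathbb{P}(|Z|>\eta)>0$ for some $\eta>0$. By \eqref{range} and \eqref{cut}, $2\|\widehat{\bmu}_n-\bmu\|_\infty\ge|Z|$ for all $n\ge n_0$, which rules out convergence in probability.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:rates}:}

\begin{proof}
A tree attaining $m$ crosses every cut. On the other hand, the pairs with $n_{ij}>m$ contain no spanning tree, so some cut is crossed by none of them. At most $K^2/4$ pairs cross a cut, and therefore
\begin{equation}\label{mincut}
m\le\min_A n_A\le K^2m/4 .
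\end{equation}
In Part 1 we have $\mathbb{E}(\bar\epsilon_A^2)=\sigma^2/n_A$, so \eqref{cut} gives
\[
\max_A\frac{\sigma^2}{n_A}\le\mathbb{E}(R^2)\le(K-1)^2\sum_A\frac{\sigma^2}{n_A}.
\]
There are fewer than $2^K$ cuts, and the claim follows from \eqref{mincut}.

In Part 2 the two rankings agree if $R<\delta$. Since $\bar\epsilon_{\mathcal{V}\setminus A}=-\bar\epsilon_A$, inequality \eqref{cut} shows that $R\ge\delta$ forces $\bar\epsilon_A\ge\delta/(K-1)$ for some cut $A$. Chernoff's bound gives $\mathbb{P}(\bar\epsilon_A\ge x)\le\exp(-n_Ax^2/(2\tau^2))$ for $x>0$. Use $n_A\ge m$ and sum over the cuts.
\end{proof}

\subsection*{Proof of Remark \ref{rem:counts}:}

\begin{proof}
By the strong law, almost surely there is for every $\eta>0$ a finite $C$ such that $|\sum_{k\le t}\epsilon_{ijk}|\le\eta t+C$ for all $i\ne j$ and $t\ge0$. Whatever the counts are, $n_A\ge m$ then gives $\Delta_n\le\eta+K^2C/m$. This proves the first claim. If the counts are nonrandom and $m\not\to\infty$, then by \eqref{mincut} some cut has $n_A$ bounded along a subsequence. Along a further subsequence all counts crossing $A$ are constant, and the proof of Part 2 of Theorem \ref{thm:slln} applies to that subsequence.
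\end{proof}

\subsection*{Proof of Theorem \ref{thm:monotone}:}

\begin{proof}
Fix $\eta>0$ and put $G_A=\sum_{i\in A,\,j\notin A}\sum_{k=1}^{n_{ij}}g_{ijk}(\eta)$. The proof that $\bar\epsilon_A\to0$ in Theorem \ref{thm:slln} used only that each crossing pair carries an IID sequence with mean zero. Applied to $g_{ijk}(\eta)-\mathbb{E}g_{ijk}(\eta)$, it shows that almost surely
\[
\limsup_{n\to\infty}G_A/n_A\le\max_{i\ne j}\mathbb{E}g_{ij1}(\eta)<0
\]
for every cut. Thus all the $G_A$ are negative for large $n$.

For such an $n$, suppose that a solution $\bd$ of \eqref{ee} has range greater than $(K-1)\eta$. Two consecutive ordered coordinates then differ by more than $\eta$, so there is a cut $A$ with $d_i-d_j>\eta$ for all crossing pairs. Add the equations \eqref{ee} over $i\in A$. The terms with $j\in A$ cancel, and monotonicity gives
\[
0=\sum_{i\in A,\,j\notin A}\sum_{k=1}^{n_{ij}}g_{ijk}(d_i-d_j)\le G_A<0,
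\]
a contradiction. Since $\sum_i d_i=0$, it follows that almost surely all solutions satisfy $\|\bd\|_\infty\le(K-1)\eta$ for large $n$. Taking $\eta=1,1/2,1/3,\ldots$ completes the proof.
\end{proof}

\end{document}
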